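\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,booktabs,enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lh}{\hat{\bm{\Lambda}}_{\tau,n}}
\newcommand{\Lt}{\bm{\Lambda}_{\tau}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}

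\begin{document}

\title{Discrete-time hazard rate estimation for dependent leases:
Necessary and sufficient conditions under a Gaussian copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The price of a consumer asset-backed security depends on a lifetime
distribution that is estimated from discrete, left-truncated and
right-censored data. Lautier, Pozdnyakov and Yan showed that the hazard rate
estimators are asymptotically normal with independent components when the
leases in the pool are mutually independent. We replace that assumption with
a Gaussian copula whose correlation matrix $(r_{ij})$ is arbitrary, and we
determine exactly when each of their conclusions holds. Let
$s_n^2=\sum_{i,j}(r_{ij}+r_{ij}^2)$. The estimation error is of order
$s_n/n$, and the bias is at most of order $s_n^2/n^2$. The estimators are
asymptotically normal for all lifetime and truncation distributions if and
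only if the largest eigenvalue of the correlation matrix is $o(s_n)$. They are
asymptotically independent for all such distributions if and only if
$\sum_{i\ne j}r_{ij}$ and $\sum_{i\ne j}r_{ij}^2$ are both $o(n)$, and the
original limit then holds unchanged. When the correlations are nonnegative,
the eigenvalue condition is necessary for each single lifetime distribution
whose first hazard rate is not $1/2$. This rests on an inequality for the
joint third cumulant of Gaussian exceedances. Finally, the estimators are
asymptotically normal given the leading common factors whenever $s_n=o(n)$.
\end{abstract}

\section{Introduction}

An insurer that holds an auto-lease asset-backed security (ABS) is paid
according to when the underlying leases terminate. Asset-level disclosures
allow the termination distribution to be estimated from the trust itself.
These data are monthly. They omit leases that ended before the trust was
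formed, and they include leases still paying on the pricing date. The
estimation problem is therefore discrete, left-truncated and right-censored.

\citet{lautier_2022} built a pricing model on the hazard rate estimator for
this setting, which agrees with the estimator of \citet{tsai_1987}. Their main
theorem states that the vector of estimators from $n$ leases satisfies
\begin{equation}
\sqrt n(\Lh-\Lt)\overset{\mathcal L}{\longrightarrow}N(\mathbf 0,\bS),
\qquad \bS\text{ diagonal}.
\label{eq:LPY}
\end{equation}
This extends the uncensored case in \citet{lautier_2021}, and
\citet{lautier_2024} extend it in turn to competing risks. The proof of
\eqref{eq:LPY} requires mutually independent leases, although lessees share
employers, regions and a used car market. \citet[Section~4.3]{lautier_2022}
discuss this difficulty. They expect asymptotic unbiasedness to persist, with
a different variance, if the dependence is weak enough for a central limit
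theorem. They leave open how weak it must be.

The survival analysis literature gives sufficient conditions of mixing type
\citep[e.g.,][]{ying_1994,cai_1998}. These presume an ordering along which
dependence decays, and a pool of leases has no such ordering. Credit models
instead link lifetimes through correlated normal variables, that is, through a
Gaussian copula \citep{li_2000,vasicek_2002}. We adopt this model and put no
restriction on its correlation matrix.

The closest earlier work concerns complete Gaussian data. Stationary sequences
are treated by \citet{breuer_1983} and \citet{dehling_1989}.
\citet{bardet_2013} allow triangular arrays, under conditions that for
threshold indicators include bounded absolute row sums of the correlation
matrix. For general matrices, \citet{azriel_2015} characterize the consistency
of the empirical distribution function. \citet{delattre_2016} prove functional
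central limit theorems for it under sufficient conditions, the basic one being
\begin{equation}
\sum_{i\ne j}r_{ij}^2=o\Big(n+\Big|\sum_{i\ne j}r_{ij}\Big|\Big).
\label{eq:DR}
\end{equation}
Both \eqref{eq:DR} and bounded row sums imply the eigenvalue condition found
below. Neither is necessary: both fail for a pool of many equal groups of
growing size with a fixed correlation within groups. To our knowledge, no
necessary and sufficient condition for asymptotic normality has been given
for general correlation matrices, even with complete data.

This paper makes three contributions. First, Theorem~\ref{thm:main} gives the
order of the estimation error for every correlation matrix, together with
necessary and sufficient conditions for asymptotic normality and for
asymptotic independence. The identity matrix gives back \eqref{eq:LPY}.
Second, Theorem~\ref{thm:pos} shows that with nonnegative correlations the
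conditions for normality and for \eqref{eq:LPY} are necessary for a single,
fixed lifetime distribution. Third, Theorem~\ref{thm:factor} describes the
estimator when normality fails. Section~\ref{sec:prelim} sets up the model,
Section~\ref{sec:est} states the results, Section~\ref{sec:app} applies them
to several pools, and Section~\ref{sec:conc} concludes. Proofs are in
Appendix~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

We first recall the framework of \citet{lautier_2022} for one lease. We then
specify the joint distribution of the leases in the trust.

\subsection{Left-truncation and right-censoring}

The lifetime $X\le\omega$ and the truncation time
$Y\in\{\Delta+1,\dots,\Delta+m\}$ are independent, positive, integer-valued
random variables. A lease enters the trust only if $X\ge Y$. It is then
followed until age $C=Y+\tau$, where $\tau\ge0$ is a constant determined by
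the pricing date. The observable ages are $\Delta+1\le x\le\xi$, with
$\xi=\min(\omega,\Delta+m+\tau)$. For these ages, define
\begin{equation*}
\lambda(x)=\Pr(X=x\mid X\ge x),\qquad
U_\tau(x)=\Pr\{Y\le x\le\min(X,C)\mid X\ge Y\}.
\end{equation*}
By a \emph{model} we mean a choice of $\Delta$, $m$, $\omega$, $\tau$ and the
distributions of $X$ and $Y$ such that $U_\tau(x)>0$ at all observable ages
and $0<\lambda(\Delta+1)<1$. A model does not change with $n$.

\subsection{Sampling}

Let $\bR_n=(r_{ij})$ be any $n\times n$ correlation matrix, possibly singular,
and let $\bz=(\zeta_1,\dots,\zeta_n)^\top\sim N(\mathbf 0,\bR_n)$. The
matrices for different $n$ need not be related. Let $Y_1,\dots,Y_n$ be
independent draws from the distribution of $Y$ given $X\ge Y$, independent of
$\bz$. Write $\Phi$ and $\phi$ for the standard normal distribution function
and density, put $F_y(x)=\Pr(X\le x\mid X\ge y)$, and set
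\begin{equation}
X_i=\min\{x:F_{Y_i}(x)\ge\Phi(\zeta_i)\},\qquad C_i=Y_i+\tau.
\label{eq:copula}
\end{equation}
Each $(X_i,Y_i)$ has the distribution of $(X,Y)$ given $X\ge Y$. When $\bR_n$
is the identity, this is exactly the sampling scheme of \citet{lautier_2022}.
The investor observes $Y_i$, $\min(X_i,C_i)$ and $\one_{X_i\le C_i}$.

Let $\mu_1\ge\dots\ge\mu_n\ge0$ be the eigenvalues of $\bR_n$, and define
\begin{equation*}
s_n^2=\sum_{i,j}r_{ij}+\sum_{i,j}r_{ij}^2,
\end{equation*}
where the sums include the diagonal. The first sum lies in $[0,n\mu_1]$. The
second equals $\sum_j\mu_j^2$ and lies in $[n,n\mu_1]$. Hence
\begin{equation}
n\le s_n^2\le 2n\mu_1,\qquad \mu_k\le s_n/\sqrt k.
\label{eq:basic}
\end{equation}

\section{Estimation}
\label{sec:est}

Let $J_i(x)=\one_{Y_i\le x\le\min(X_i,C_i)}$ indicate that lease $i$ is at
risk at age $x$. The estimator in \eqref{eq:LPY} has coordinates
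\begin{equation*}
\hat\lambda_{\tau,n}(x)=
\frac{\sum_{i=1}^nJ_i(x)\one_{X_i=x}}{\sum_{i=1}^nJ_i(x)},
\qquad \Delta+1\le x\le\xi,
\end{equation*}
with $0/0=0$. The vector $\Lt$ has coordinates $\lambda(x)$, and $\bS$ has
diagonal entries $\lambda(x)\{1-\lambda(x)\}/U_\tau(x)$.

Define the residual vector $\be_i$ and its conditional mean by
\begin{equation*}
e_i(x)=\frac{J_i(x)\{\one_{X_i=x}-\lambda(x)\}}{U_\tau(x)},
\qquad \bh(z)=\E(\be_i\mid\zeta_i=z).
\end{equation*}
By \eqref{eq:copula}, $\bh$ is a step function determined by the model. Let
$\mathbf K(r)=\E\{\bh(W)\bh(W')^\top\}$, where $W$ and $W'$ are standard
bivariate normal with correlation $r$. Put
\begin{equation*}
\bS_n=\bS+\frac1n\sum_{i\ne j}\mathbf K(r_{ij}),\qquad
\bV_n=\frac{n}{s_n^2}\bS_n,\qquad
\bD_n=\frac{n}{s_n}(\Lh-\Lt).
\end{equation*}
A \emph{limit law} of a sequence of random vectors is a weak limit along a
subsequence. We call a tight sequence \emph{asymptotically normal} if all its
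limit laws are normal, possibly singular. This definition allows for the
possibility that $\bV_n$ does not converge.

\begin{theorem}[$\Lh$ Asymptotic Properties Under Dependence]
\label{thm:main}
Let $(\bR_n)$ be any sequence of correlation matrices.
\begin{enumerate}[label=(\roman*)]
\item For each model there is a constant $M$, depending only on the model,
such that for all $n$,
\begin{equation*}
\E|\Lh-\Lt|^2\le M\frac{s_n^2}{n^2},\qquad
|\E\Lh-\Lt|\le M\frac{s_n^2}{n^2}.
\end{equation*}
If $\lambda(\Delta+1)\ne1/2$, or if all $r_{ij}\ge0$, then also
$\E|\Lh-\Lt|^2\ge s_n^2/(Mn^2)$. In either case, $\Lh$ is consistent if and
only if $s_n=o(n)$.

\item $\bD_n$ is asymptotically normal in every model if and only if
\begin{equation}
\mu_1=o(s_n).
\label{eq:spike}
\end{equation}
In that case,
$\E\exp(\ii\bu^\top\bD_n)-\exp(-\bu^\top\bV_n\bu/2)\to0$ for every $\bu$.

\item The following are equivalent:
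\begin{enumerate}[label=(\alph*)]
\item $\sum_{i\ne j}r_{ij}=o(n)$ and $\sum_{i\ne j}r_{ij}^2=o(n)$;
\item the limit \eqref{eq:LPY} holds in every model;
\item in every model, every limit law of $\bD_n$ has independent components.
\end{enumerate}
\end{enumerate}
\end{theorem}

Part (i) confirms the expectation of \citet{lautier_2022} about bias under a
Gaussian copula, and it shows that no central limit theorem is needed for
this. By part (iii), dependence that changes their limit also destroys the
independence of the components in some model.

The necessity statements in parts (ii) and (iii) range over all models. An
investor faces only one, and might hope that the departures from normality
cancel in it. The next result rules this out for nonnegative correlations,
the usual case in credit modeling. Let $\varrho_i=\sum_jr_{ij}$ be the $i$th
row sum.

\begin{theorem}[Nonnegative Correlations]
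\label{thm:pos}
Suppose all $r_{ij}\ge0$, and fix one model.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda(\Delta+1)\ne1/2$, the following are equivalent: $\bD_n$ is
asymptotically normal; its first coordinate is asymptotically normal;
\eqref{eq:spike} holds; and
\begin{equation}
\sum_{i=1}^n\varrho_i^2=o\bigg\{\Big(\sum_{i=1}^n\varrho_i\Big)^{3/2}\bigg\}.
\label{eq:rows}
\end{equation}
\item The limit \eqref{eq:LPY} holds if and only if
$\sum_{i\ne j}r_{ij}=o(n)$.
\end{enumerate}
\end{theorem}

If the estimator is consistent but \eqref{eq:spike} fails, the whole departure
from normality is due to the leading common factors. For $0\le k_n<n$, let
$\mathcal G_n$ be the $\sigma$-field generated by the projection of $\bz$ on
$k_n$ leading eigenvectors of $\bR_n$, and set
\begin{equation*}
\bB_n=\frac1{s_n}\sum_{i=1}^n\E\{\bh(\zeta_i)\mid\mathcal G_n\}.
\end{equation*}

\begin{theorem}[Normality Given the Leading Factors]
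\label{thm:factor}
Suppose $s_n=o(n)$ and $\mu_{k_n+1}=o(s_n)$. The latter holds whenever
$k_n\to\infty$, however slowly. Then, in every model and for every $\bu$,
\begin{equation*}
\E\big[\exp\{\ii\bu^\top(\bD_n-\bB_n)\}\mid\mathcal G_n\big]
-\exp\big[-\tfrac12\bu^\top\{\bV_n-\Cov(\bB_n)\}\bu\big]
\longrightarrow0\quad\text{in }L^1.
\end{equation*}
\end{theorem}

Thus $\bD_n$ is asymptotically the sum of $\bB_n$ and an independent normal
vector. Conditioning on principal components is used by \citet{fan_2012} and
\citet{azriel_2015} to obtain laws of large numbers.
Theorem~\ref{thm:factor} works at the scale of the fluctuations.

\section{Application}
\label{sec:app}

We evaluate the conditions for four pools, turn to the uncertainty of a price,
and close with remarks on the assumptions.

\subsection{Correlation structures}

Table~\ref{tab:ex} covers the following structures.
\begin{enumerate}[label={[\arabic*]}]
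\item \emph{One factor}: $r_{ij}=\rho_n\ge0$ for $i\ne j$.
\item \emph{Groups}: independent groups of sizes $n_1,n_2,\dots$, with a fixed
positive correlation within groups.
\item \emph{Opposed halves}: $n$ is even, and for $i\ne j$ the correlation is
$\rho_n\ge0$ within each half of the pool and $-\rho_n$ between halves.
\item \emph{Stationary}: $r_{ij}=r(|i-j|)\ge0$ for a fixed function $r$. We
write $A_n=\sum_{k=0}^{n-1}r(k)$.
\end{enumerate}
The first three rows follow by computing $s_n$ and $\mu_1$. For the last,
$\mu_1\le\max_i\varrho_i\le2A_n$, and the triangle inequality in $L^2$ gives
\begin{equation*}
nA_n\le\Var\Big(\sum_{i\le2n}\zeta_i\Big)
\le4\Var\Big(\sum_{i\le n}\zeta_i\Big)\le8nA_n.
\end{equation*}

\begin{table}[tbh]
\centering
{\small
\begin{tabular}{lllll}
\toprule
Pool & Order of $s_n^2$ & Consistency & Normality & Limit \eqref{eq:LPY}\\
\midrule
{[1]} & $n+n^2\rho_n$ & $\rho_n\to0$ & $\rho_n\to0$ & $n\rho_n\to0$\\
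{[2]} & $\sum n_j^2$ & $\max n_j=o(n)$ & $\max n_j^2=o(\sum n_j^2)$
 & $\sum n_j(n_j-1)=o(n)$\\
{[3]} & $n+n^2\rho_n^2$ & $\rho_n\to0$ & $\sqrt n\rho_n\to0$
 & $\sqrt n\rho_n\to0$\\
{[4]} & $nA_n$ & $A_n=o(n)$ & $A_n=o(n)$ & $r(k)=0$ for $k\ge1$\\
\bottomrule
\end{tabular}}
\caption{Necessary and sufficient conditions for each property to hold in
every model.}
\label{tab:ex}
\end{table}

The usual rate does not guarantee normality. Suppose one group has
$\lfloor\sqrt n\rfloor$ leases and all other leases are independent. The error
is then of order $n^{-1/2}$, and the group is a vanishing share of the trust.
Yet by Theorem~\ref{thm:pos}, normality fails in every model with
$\lambda(\Delta+1)\ne1/2$.

\subsection{Quantifying estimator uncertainty}

For a lease with given age and cash flow inputs, the actuarial present value
in \citet{lautier_2022} is a polynomial $\psi(\Lt)$ in the hazard rates. Under
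\eqref{eq:spike}, the delta method gives a normal approximation to
$\psi(\Lh)$ with variance $\nabla\psi^\top\bS_n\nabla\psi/n$. Their simulation
of price uncertainty should therefore draw from $\bS_n$ in place of $\bS$. For
example, in pool [1] with $n\rho_n\to c<\infty$, equation \eqref{eq:Kexp}
below gives
\begin{equation*}
\sqrt n(\Lh-\Lt)\overset{\mathcal L}{\longrightarrow}
N(\mathbf 0,\bS+c\,\mathbf b\mathbf b^\top),\qquad
\mathbf b=\E\{W\bh(W)\}.
\end{equation*}

Small correlations can matter. The simulation design of \citet{lautier_2022}
has $n=10{,}000$, and at the first observable age $\lambda=0.2$ and
$U_\tau\approx0.224$. The first diagonal entry of $\bS$ is about $0.71$. By
\eqref{eq:Kt} below, a common correlation $\rho\ge0$ adds at least
$(n-1)\rho\,\phi\{\Phi^{-1}(0.2)\}^2\approx784\rho$ to this entry. A
correlation of $0.001$ more than doubles it.

\subsection{Remarks on assumptions and generalizations}

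The upper bounds, the sufficiency statements and Theorem~\ref{thm:factor} use
little of \eqref{eq:copula}. Their proofs apply whenever
$(X_i,Y_i)=\Psi(\zeta_i,T_i)$ has the correct distribution, where $\Psi$ is a
fixed measurable map and the $T_i$ are independent, identically distributed
and independent of $\bz$. In particular, the truncation times may also be
dependent across leases.

The two hypotheses of Theorem~\ref{thm:pos}(i) cannot both be dropped. Take
complete data with two equally likely lifetimes. Let $\lfloor\sqrt n\rfloor$
of the $\zeta_i$ equal $W$, let as many equal $-W$, and let the rest be
independent. The two blocks cancel exactly, so \eqref{eq:LPY} holds although
\eqref{eq:spike} fails. We do not know whether \eqref{eq:spike} is necessary
in a single model with $\lambda(\Delta+1)\ne1/2$ when the correlations have
both signs.

\section{Conclusion}
\label{sec:conc}

Under a Gaussian copula, the three conclusions of \citet{lautier_2022} have
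three different thresholds. Consistency requires $s_n=o(n)$. Normality
requires the largest eigenvalue to be $o(s_n)$. Independence of the components
requires the off-diagonal correlations, and their squares, to sum to $o(n)$.
Each condition is also sufficient.

Our results take the number of ages as fixed and the correlation matrix as
given. In practice that matrix must come from outside information or from a
stress scenario. Its estimation from several trusts, and the corresponding
thresholds for copulas with tail dependence, remain open.

\appendix

\section{Proofs}
\label{sec:proofs}

We prove the theorems in order. Throughout, $W$ is standard normal,
$\|f\|_2^2=\E f(W)^2$, and $\|\cdot\|$ is the operator norm. The constant $M$
may change from line to line but never depends on $n$ or $\bR_n$. A scalar
function of a vector is applied coordinatewise. We use four standard facts;
for the first three, see \citet{nourdin_2012} and \citet{chatterjee_2009}.

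\begin{enumerate}[label=(G\arabic*)]
\item \emph{Mehler's formula.} Let $f$ and $g$ have coefficients $c_k$ and
$c'_k$ in the orthonormal Hermite basis, and let $(W,W')$ be standard
bivariate normal with correlation $r$. Then
$\E f(W)g(W')=\sum_{k\ge0}c_kc'_kr^k$.

\item \emph{Hypercontractivity.} A polynomial $P$ of degree at most $k$ in
jointly normal variables satisfies $\E P^4\le M_k(\E P^2)^2$, where $M_k$
depends only on $k$.

\item \emph{Covariance identity and Poincar\'e inequality.} Let $\bm\eta$ and
$\tilde{\bm\eta}$ be independent $N(\mathbf 0,\bQ)$ vectors, and let $A$ and
$B$ be $C^1$ with bounded gradients. Then
\begin{equation*}
\Cov\{A(\bm\eta),B(\bm\eta)\}=\int_0^1\E\Big\{\nabla A(\bm\eta)^\top\bQ\,
\nabla B\big(\theta\bm\eta+\sqrt{1-\theta^2}\,\tilde{\bm\eta}\big)\Big\}d\theta,
\end{equation*}
and $\Var A(\bm\eta)\le\E\{\nabla A(\bm\eta)^\top\bQ\nabla A(\bm\eta)\}$.

\item \emph{The identity of \citet{plackett_1954}.} Let $(W_1,W_2,W_3)$ be
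nonsingular normal with standard margins, and let $r=\Cov(W_1,W_2)$. Put
\begin{equation*}
\phi_r(t)=\frac{\exp\{-t^2/(1+r)\}}{2\pi\sqrt{1-r^2}}.
\end{equation*}
Then $\partial_r\Pr(W_1>t,W_2>t)=\phi_r(t)$, and
\begin{equation*}
\partial_r\Pr(W_1>t,W_2>t,W_3>t)=\phi_r(t)\Pr(W_3>t\mid W_1=W_2=t).
\end{equation*}
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}

For a scalar or vector function $f$ that is square integrable under the
standard normal law, write
\begin{equation*}
S_n(f)=\frac1{s_n}\sum_{i=1}^n\{f(\zeta_i)-\E f(W)\}.
\end{equation*}
The proof uses three lemmas.

\begin{Lemma}[Variance Bounds]
\label{lem:var}
Let $f$ have Hermite coefficients $c_k$. Then
\begin{equation}
\min(c_1^2,c_2^2)\le\Var S_n(f)\le\|f\|_2^2,\qquad
\E\{f(\bz)^\top\bR_nf(\bz)\}\le\|f\|_2^2s_n^2.
\label{eq:var}
\end{equation}
If all $r_{ij}\ge0$, then $\Var S_n(f)\ge c_1^2/2$. For every sequence
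$(\bR_n)$, the sequence $S_n(f)^2$ is uniformly integrable.
\end{Lemma}

\begin{proof}
Put $m_k=\sum_{i,j}r_{ij}^k$, so that $s_n^2=m_1+m_2$. Entrywise powers of
$\bR_n$ are positive semidefinite, so $m_k\ge0$. Also $m_k\le m_2$ for
$k\ge2$, and $m_2\le m_1$ if all $r_{ij}\ge0$. By (G1),
\begin{equation*}
s_n^2\Var S_n(f)=\sum_{k\ge1}c_k^2m_k,\qquad
\E\{f(\bz)^\top\bR_nf(\bz)\}=\sum_{k\ge0}c_k^2m_{k+1}.
\end{equation*}
The inequalities follow. Given $\delta>0$, choose a polynomial $P$ with
$\|f-P\|_2\le\delta$. Then $\E\{S_n(f)-S_n(P)\}^2\le\delta^2$ for all $n$, and
$\sup_n\E S_n(P)^4<\infty$ by (G2). Since $\delta$ is arbitrary, $S_n(f)^2$ is
uniformly integrable.
\end{proof}

Given $Y_i$ and $J_i(x)=1$, the event $X_i=x$ has probability $\lambda(x)$.
Hence $\E\be_i=\mathbf 0$, and $e_i(x)$ has the variance listed in $\bS$. If
$x'<x$, then $e_i(x')$ is a function of $Y_i$ on the event $J_i(x)=1$, so
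$\E e_i(x')e_i(x)=0$. Thus $\Cov(\be_i)=\bS$, as in \citet{lautier_2022}.
Define
\begin{equation*}
\bL_n=\frac1{s_n}\sum_{i=1}^n\be_i=S_n(\bh)+\mathbf N_n,\qquad
\mathbf N_n=\frac1{s_n}\sum_{i=1}^n\{\be_i-\bh(\zeta_i)\}.
\end{equation*}
Given $\bz$, the summands of $\mathbf N_n$ are independent, centered and
bounded. It follows that
\begin{equation}
\Cov(\bL_n)=\bV_n=\Cov\{S_n(\bh)\}+\Cov(\mathbf N_n).
\label{eq:split}
\end{equation}

A subscript $1$ will denote the coordinate $x=\Delta+1$. At this age
$J_i(x)=\one_{Y_i=\Delta+1}$, so \eqref{eq:copula} gives
\begin{equation*}
h_1(z)=\one_{z\le t}-\Phi(t),\qquad t=\Phi^{-1}\{\lambda(\Delta+1)\}.
\end{equation*}
Its first two Hermite coefficients are $-\phi(t)$ and $-t\phi(t)/\sqrt2$. By
(G4), the first diagonal entry of $\mathbf K(r)$ is
\begin{equation}
K_t(r)=\phi(t)^2\int_0^r\frac{\exp\{t^2v/(1+v)\}}{\sqrt{1-v^2}}\,dv.
\label{eq:Kt}
\end{equation}

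\begin{Lemma}[Linearization]
\label{lem:lin}
In every model the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\E|\bD_n|^2\le M$ and $\E|\bD_n-\bL_n|\le Ms_n/n$. If $J_i(x)$ is a
function of $Y_i$ alone, then $\E|D_n(x)-L_n(x)|\le M/\sqrt n$.
\item $|\bL_n|^2$ is uniformly integrable.
\item If $\lambda(\Delta+1)\ne1/2$, or if all $r_{ij}\ge0$, then
$\Var L_{n,1}\ge1/M$ and every limit law of $D_{n,1}$ is nondegenerate.
\item If $s_n=o(n)$, then for every $\bu$,
\begin{equation*}
\E\{\exp(\ii\bu^\top\mathbf N_n)\mid\bz\}
-\exp\{-\bu^\top\Cov(\mathbf N_n)\bu/2\}\to0\quad\text{in }L^1.
\end{equation*}
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Fix $x$ and drop it from the notation. Let $\hat U=n^{-1}\sum_iJ_i$ and
$\bar e=n^{-1}\sum_ie_i$. Then, including when $\hat U=0$,
\begin{equation}
\hat U(\hat\lambda-\lambda)=U_\tau\bar e,\qquad
\hat\lambda-\lambda-\bar e=(\hat\lambda-\lambda)(1-\hat U/U_\tau).
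\label{eq:ratio}
\end{equation}
Conditioning on $\bz$ and using \eqref{eq:var} and \eqref{eq:basic}, we find
that $\bar e$ and $1-\hat U/U_\tau$ have second moments at most
$M(s_n^2+n)/n^2\le2Ms_n^2/n^2$. Since $|\hat\lambda-\lambda|\le1$,
\eqref{eq:ratio} gives $|\hat\lambda-\lambda|\le|\bar e|+|1-\hat U/U_\tau|$.
This proves the first bound. The Cauchy--Schwarz inequality in
\eqref{eq:ratio} then gives $\E|D_n(x)-L_n(x)|\le M(\Var\hat U)^{1/2}$, which
proves the second. If $J_i$ is a function of $Y_i$, then $\Var\hat U\le1/n$,
which proves the third.

(b) Conditional independence gives $\E|\mathbf N_n|^4\le Mn^2/s_n^4\le M$. Now
apply Lemma~\ref{lem:var} to $S_n(\bh)$.

(c) The variance bound follows from \eqref{eq:split}, Lemma~\ref{lem:var} and
the Hermite coefficients of $h_1$. By (a), $D_{n,1}$ and $L_{n,1}$ have the
same limit laws. By (b), these have variance at least $1/M$.

(d) Let $v(z)=\Var(\bu^\top\be_i\mid\zeta_i=z)$, a bounded function. Expanding
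each factor of the conditional characteristic function gives
\begin{equation*}
\E\{\exp(\ii\bu^\top\mathbf N_n)\mid\bz\}
=\exp\Big\{-\frac1{2s_n^2}\sum_iv(\zeta_i)\Big\}+O(n/s_n^3),
\end{equation*}
uniformly in $\bz$, and $n/s_n^3\le n^{-1/2}$. The variable
$s_n^{-2}\sum_iv(\zeta_i)$ has mean $\bu^\top\Cov(\mathbf N_n)\bu$. By
\eqref{eq:var}, its variance is at most $M/s_n^2$, which tends to zero.
\end{proof}

We will use the following consequence of uniform integrability. Let $T_n$ be
centered with $T_n^2$ uniformly integrable. Then each limit law of $T_n$ is
centered, and its variance is the corresponding limit of $\Var T_n$. Hence
$T_n$ is asymptotically normal if and only if
\begin{equation}
\E e^{\ii uT_n}-e^{-u^2\Var(T_n)/2}\to0\quad\text{for all }u.
\label{eq:cf}
\end{equation}

The next lemma adapts the second order Poincar\'e argument of
\citet{chatterjee_2009}. Let $\mathcal C$ be the class of bounded $C^2$
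functions with bounded first and second derivatives. It is dense in
$\|\cdot\|_2$.

\begin{Lemma}[Conditional Normal Approximation]
\label{lem:clt}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Suppose $\mu_{k_n+1}=o(s_n)$ and $\|f\|_2<\infty$. Let
$T_n=S_n(f)-\E\{S_n(f)\mid\mathcal G_n\}$. Then
$\E(e^{\ii T_n}\mid\mathcal G_n)-e^{-\Var(T_n)/2}\to0$ in $L^1$.
\item If $f\in\mathcal C$, then $\sup_n\E S_n(f)^4<\infty$ for every sequence
$(\bR_n)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We begin with a variance bound. Let $f\in\mathcal C$, and let $\bQ$ and
$\bR_n-\bQ$ be positive semidefinite. Let $(\bz,\bz^*)$ be jointly normal with
both margins $N(\mathbf 0,\bR_n)$. The joint covariance matrix has norm at
most $2\mu_1$. The Poincar\'e inequality therefore gives
\begin{align}
\Var\{f'(\bz)^\top\bQ f'(\bz^*)\}
&\le4\mu_1\|f''\|_\infty^2\,\E|\bQ f'(\bz)|^2\nonumber\\
&\le4\mu_1\|f''\|_\infty^2\|\bQ\|\,\E\{f'(\bz)^\top\bR_nf'(\bz)\}
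\le M\|\bQ\|s_n^3.
\label{eq:quad}
\end{align}
The last step uses \eqref{eq:var} and $\mu_1\le s_n$.

(a) By \eqref{eq:var}, replacing $f$ with $g$ changes $T_n$ by at most
$\|f-g\|_2$ in $L^2$, uniformly in $n$. We may thus assume $f\in\mathcal C$.
Write $\bz=\bz'+\bm\eta$, where $\bz'$ is the projection that generates
$\mathcal G_n$. Then $\bm\eta$ is independent of $\bz'$, and its covariance
matrix $\bQ$ has $\|\bQ\|=\mu_{k_n+1}$. With $\tilde{\bm\eta}$ an independent
copy of $\bm\eta$, put
\begin{equation*}
\bz_\theta=\bz'+\theta\bm\eta+\sqrt{1-\theta^2}\,\tilde{\bm\eta},\qquad
\Gamma=\frac1{s_n^2}\int_0^1f'(\bz)^\top\bQ f'(\bz_\theta)\,d\theta.
\end{equation*}
Each $\bz_\theta$ is $N(\mathbf 0,\bR_n)$, so \eqref{eq:quad} gives
$\Var\Gamma\le M\mu_{k_n+1}/s_n\to0$.

Apply (G3) conditionally on $\mathcal G_n$. For $C^1$ functions $g$ with
bounded derivative, it gives
\begin{equation*}
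\E\{T_ng(T_n)\mid\mathcal G_n\}=\E\{g'(T_n)\Gamma\mid\mathcal G_n\}.
\end{equation*}
Taking $g(y)=y$ shows that $\E\Gamma=\sigma^2$, where $\sigma^2=\Var T_n$.
Taking $g(y)=e^{\ii uy}$ shows that $\chi(u)=\E(e^{\ii uT_n}\mid\mathcal G_n)$
satisfies
\begin{equation*}
|\chi'(u)+u\sigma^2\chi(u)|\le|u|\,\E(|\Gamma-\sigma^2|\mid\mathcal G_n).
\end{equation*}
Integrating the derivative of $e^{u^2\sigma^2/2}\chi(u)$ over $[0,1]$ yields
$\E|\chi(1)-e^{-\sigma^2/2}|\le(\Var\Gamma)^{1/2}\to0$.

(b) Let $S=S_n(f)$ and $\Gamma_0=s_n^{-2}f'(\bz)^\top\bR_nf'(\bz)$. By
\eqref{eq:var}, and by \eqref{eq:quad} with $\bQ=\bR_n$ and $\bz^*=\bz$, we
have $\E\Gamma_0^2\le M$. The Poincar\'e inequality for $S^2$ gives
\begin{equation*}
\E S^4\le(\E S^2)^2+4\E(S^2\Gamma_0)\le M+M(\E S^4)^{1/2}.
\end{equation*}
As $\E S^4$ is finite, it is bounded uniformly in $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
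\emph{Part (i).} The upper bounds follow from Lemma~\ref{lem:lin}(a) and
$\E\bL_n=\mathbf 0$. Since $\hat U\le1$, \eqref{eq:ratio} gives
$|D_{n,1}|\ge U_\tau(\Delta+1)|L_{n,1}|$. The lower bound now follows from
Lemma~\ref{lem:lin}(c). The estimator is bounded, so consistency is equivalent
to convergence in mean square.

\medskip
\emph{Part (ii), sufficiency.} By \eqref{eq:basic}, $s_n/n\le2\mu_1/s_n\to0$.
So $\bD_n-\bL_n\to0$ in probability. By Lemma~\ref{lem:lin}(d),
\begin{equation}
\E e^{\ii\bu^\top\bL_n}
=\E e^{\ii S_n(\bu^\top\bh)}\,e^{-\bu^\top\Cov(\mathbf N_n)\bu/2}+o(1).
\label{eq:prod}
\end{equation}
Apply Lemma~\ref{lem:clt}(a) with $k_n=0$ and $f=\bu^\top\bh$, and use
\eqref{eq:split}.

\medskip
\emph{Part (ii), necessity.} We first show $s_n=o(n)$. Otherwise $\bD_n$ is
uniformly bounded along a subsequence. In a model with
$\lambda(\Delta+1)\ne1/2$, Lemma~\ref{lem:lin}(c) then gives a bounded
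nondegenerate limit law of $D_{n,1}$, and such a law is not normal. Hence
$s_n=o(n)$, and $\bL_n$ is asymptotically normal in every model.

Fix $t_1<\dots<t_q$. Take $m=1$, $\omega=\Delta+q+1$ and $\tau=q$, with
$X\ge\Delta+1$ and $\Pr(X\le\Delta+j)=\Phi(t_j)$ for $1\le j\le q$. The data
are complete, and $\bL_n=S_n(\bh)$. The first $q$ coordinates of $\bh$ are
nonzero and orthogonal. They therefore span the $q$-dimensional space of
centered step functions with jumps in $\{t_1,\dots,t_q\}$. So $S_n(f)$
satisfies \eqref{eq:cf} for every step function $f$.

By \eqref{eq:var} and density, the same is true whenever $\|f\|_2<\infty$.
Take $f(z)=z^2$. Then $S_n(f)$ has the law of
$s_n^{-1}\sum_j\mu_j(W_j^2-1)$, with $W_j$ independent standard normal. Its
fourth moment is bounded by (G2), so its third moment tends to zero. That
moment is $8\sum_j\mu_j^3/s_n^3$, which proves \eqref{eq:spike}.

\medskip
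\emph{Part (iii), (a) implies (b).} Under (a), $s_n^2=2n+o(n)$ and
$\mu_1\le1+(\sum_{i\ne j}r_{ij}^2)^{1/2}=o(\sqrt n)$. Thus \eqref{eq:spike}
holds. By (G1), uniformly for $|r|\le1$,
\begin{equation}
\mathbf K(r)=r\,\mathbf b\mathbf b^\top+O(r^2),\qquad
\mathbf b=\E\{W\bh(W)\}.
\label{eq:Kexp}
\end{equation}
Hence $\bS_n\to\bS$, and part (ii) gives \eqref{eq:LPY}.

\medskip
\emph{(b) implies (c).} We have $\bD_n=(\sqrt n/s_n)\sqrt n(\Lh-\Lt)$ with
$\sqrt n/s_n\le1$. Every limit law is thus $N(\mathbf 0,c\bS)$ for some
$c\in[0,1]$.

\medskip
\emph{(c) implies (a).} Fix $t$. Take a model with $m=2$, $\tau=0$ and
$\lambda(\Delta+1)=\lambda(\Delta+2)=\Phi(t)$. There are two observable ages,
and $J_i(x)=\one_{Y_i=x}$ at both. By Lemma~\ref{lem:lin}(a), $\bD_n$ and
$\bL_n$ have the same limit laws. Both coordinates of $\bh$ equal
$\one_{z\le t}-\Phi(t)$. By (c) and Lemma~\ref{lem:lin}(b), the off-diagonal
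entry of $\bV_n$ tends to zero. That is,
\begin{equation}
\sum_{i\ne j}K_t(r_{ij})=o(s_n^2)\quad\text{for every }t.
\label{eq:off}
\end{equation}
For $|v|<1$, the quantity $e^{v/(1+v)}-1$ has the sign of $v$ and absolute
value at least $|v|/2$. So by \eqref{eq:Kt},
\begin{equation*}
\frac{K_1(r)}{\phi(1)^2}-\frac{K_0(r)}{\phi(0)^2}
=\int_0^r\frac{e^{v/(1+v)}-1}{\sqrt{1-v^2}}\,dv\ge\frac{r^2}4,
\qquad|r|\le1.
\end{equation*}
With \eqref{eq:off}, this gives $\sum_{i\ne j}r_{ij}^2=o(s_n^2)$. Since
$K_0(r)/\phi(0)^2=\arcsin r=r+O(r^2)$, we also get
$\sum_{i\ne j}r_{ij}=o(s_n^2)$. Then $s_n^2=2n+o(s_n^2)$, and (a) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pos}}

In a single model the function $z^2$ is no longer available, and we must work
with one indicator. We show that its third moment is a sum of nonnegative
terms, so that no cancellation can occur. The following inequality is an
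analogue, for Gaussian exceedances, of the inequality of \citet{ghs_1970} for
Ising spins. Third moments are also known to decide normality for quadratic
variations of stationary Gaussian sequences \citep{neufcourt_2016}.

\begin{Lemma}[Third Cumulant of Exceedances]
\label{lem:ghs}
Let $t>0$ and $p=1-\Phi(t)$. Let $(W_1,W_2,W_3)$ be jointly normal with
standard margins and nonnegative correlations. Then
\begin{equation*}
\kappa=\E\prod_{j=1}^3(\one_{W_j>t}-p)\ge0.
\end{equation*}
The inequality is strict if at least two of the three correlations are
positive.
\end{Lemma}

\begin{proof}
Let $a=\Cov(W_1,W_3)$, $b=\Cov(W_2,W_3)$ and $c=\Cov(W_1,W_2)$, labeled so
that $c\le\min(a,b)$. With $P_I=\Pr(W_j>t\text{ for all }j\in I)$,
\begin{equation}
\kappa(a,b,c)=P_{123}-p(P_{12}+P_{13}+P_{23})+2p^3.
\label{eq:kappa}
\end{equation}
This is continuous on the set of all $3\times3$ correlation matrices. If
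$ab=0$, then $c=0$, one variable is independent of the other two, and
$\kappa=0$. So assume $a=\cos\beta$ and $b=\cos\gamma$ with
$\beta,\gamma\in[0,\pi/2)$. Given $a$ and $b$, the possible values of $c$ form
the interval $[\cos(\beta+\gamma),\cos(\beta-\gamma)]$, and the matrix is
nonsingular in its interior. Put $c_0=\max\{0,\cos(\beta+\gamma)\}$.

\medskip
\emph{Step 1: $\kappa(a,b,c)\ge\kappa(a,b,c_0)$.} It suffices to show that
$\partial_c\kappa\ge0$ at every nonsingular point with $0\le c\le\min(a,b)$.
Given $W_1=W_2=t$, the variable $W_3$ is $N(wt,v)$, where
\begin{equation*}
w=\frac{a+b}{1+c},\qquad
1-v=\frac{(a+b)^2}{2(1+c)}+\frac{(a-b)^2}{2(1-c)}.
\end{equation*}
By (G4) and \eqref{eq:kappa},
\begin{equation}
\partial_c\kappa=\phi_c(t)\big[\Phi(t)-\Phi\{t(1-w)/\sqrt v\}\big].
\label{eq:dk}
\end{equation}
This is nonnegative if $1-w\le\sqrt v$, which is clear when $w\ge1$. Suppose
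$w<1$. Since $a,b\in[c,1]$, we have $|a-b|\le1-c$ and $|a-b|\le a+b-2c$.
Therefore
\begin{equation*}
1-v\le\frac{a+b}2+\frac{a+b-2c}2=w-c(1-w)\le w.
\end{equation*}
Thus $v\ge1-w\ge(1-w)^2$, as required.

\medskip
\emph{Step 2: $\kappa(a,b,c_0)>0$ if $\beta+\gamma\le\pi/2$.} Here
$c_0=\cos(\beta+\gamma)$. Either all three variables coincide, or
\begin{equation*}
W_3=\frac{W_1\sin\gamma+W_2\sin\beta}{\sin(\beta+\gamma)}.
\end{equation*}
The coefficients are nonnegative and sum to at least one. In both cases
$P_{123}=P_{12}$.

Let $P(\vartheta)$ be the probability that two standard normal variables with
correlation $\cos\vartheta$ both exceed $t$. Then $P(0)=p$ and $P(\pi/2)=p^2$.
By (G4),
\begin{equation*}
P'(\vartheta)=-\frac1{2\pi}\exp\{-t^2/(1+\cos\vartheta)\},
\end{equation*}
so $P$ is strictly decreasing and strictly convex on $[0,\pi/2]$. Hence
$P(\beta)+P(\gamma)\le p+P(\beta+\gamma)$, strictly if $\beta,\gamma>0$.
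Substituting in \eqref{eq:kappa},
\begin{equation*}
\kappa(a,b,c_0)\ge(1-2p)\{P(\beta+\gamma)-p^2\}\ge0.
\end{equation*}
If $\beta+\gamma<\pi/2$, the second inequality is strict. If
$\beta+\gamma=\pi/2$, then $\beta,\gamma>0$ and the first is strict.

\medskip
\emph{Step 3: $\kappa(a,b,c_0)>0$ if $\beta+\gamma>\pi/2$.} Here $c_0=0$ and
$a^2+b^2<1$. Fix $b$ and let $a$ vary in $(0,\sqrt{1-b^2})$. Given
$W_1=W_3=t$, the variable $W_2$ has mean $tb/(1+a)$ and variance
$1-b^2/(1-a^2)$. As in \eqref{eq:dk}, $\partial_a\kappa(a,b,0)$ has the sign
of
\begin{equation*}
1-\frac{b^2}{1-a^2}-\Big(1-\frac b{1+a}\Big)^2
=\frac{2b(1-a^2-b)}{(1+a)(1-a^2)}.
\end{equation*}
So $\kappa(\cdot,b,0)$ first strictly increases and then decreases. It is zero
at $a=0$, and it is positive at $a=\sqrt{1-b^2}$ by Step~2. It is therefore
positive in between.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
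\emph{Part (i).} Since $0\le r_{ij}\le1$, we have
$\sum_i\varrho_i\le s_n^2\le2\sum_i\varrho_i$ and
\begin{equation*}
\mu_1^3\le\sum_{i,j,l}r_{ij}r_{jl}r_{li}\le\sum_j\varrho_j^2
\le\mu_1\sum_j\varrho_j.
\end{equation*}
The last step applies $\bR_n^2\preceq\mu_1\bR_n$ to the vector of ones. Thus
\eqref{eq:spike} and \eqref{eq:rows} are equivalent. By
Theorem~\ref{thm:main}(ii), it remains to derive \eqref{eq:spike} from the
asymptotic normality of $D_{n,1}$.

As in the proof of Theorem~\ref{thm:main}(ii), this normality forces
$s_n=o(n)$. Then \eqref{eq:cf} for $L_{n,1}$, together with \eqref{eq:prod}
and \eqref{eq:split}, shows that $S_n(h_1)$ is asymptotically normal. Changing
the sign of $\bz$ or of $h_1$, we conclude that $S_n(f)$ is asymptotically
normal for $f(z)=\one_{z>t}-p$, where
$t=|\Phi^{-1}\{\lambda(\Delta+1)\}|>0$ and $p=1-\Phi(t)$.

Suppose that $\mu_1\ge\delta s_n$ along a subsequence, for some $\delta>0$. We
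work along this subsequence. Third moments of $S_n(f)$ are not known to pass
to the limit, so we smooth $f$. For $1/\sqrt2\le\theta<1$, put
\begin{equation*}
f_\theta(z)=\E f\big(\theta z+\sqrt{1-\theta^2}\,W\big).
\end{equation*}
Then $f_\theta\in\mathcal C$, it is centered, and $\|f-f_\theta\|_2\to0$ as
$\theta\to1$.

\medskip
\emph{Step 1: a lower bound on the third moment.} Choose $\eta>0$ with
$3\sqrt\eta=\delta^3/2$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\sum_{i,j,l:\,r_{ij}<\eta}r_{ij}r_{jl}r_{li}
\le\Big(\sum_{i,j:\,r_{ij}<\eta}r_{ij}^2\Big)^{1/2}(\tr\bR_n^4)^{1/2}
\le\Big(\eta\sum_{i,j}r_{ij}\Big)^{1/2}s_n^2\le\sqrt\eta\,s_n^3.
\end{equation*}
The unrestricted sum is $\tr\bR_n^3\ge\delta^3s_n^3$, and each term is at most
one. So at least $\delta^3s_n^3/2$ ordered triples have
$\min(r_{ij},r_{jl},r_{li})\ge\eta$.

Represent each factor $f_\theta$ with its own independent copy of $W$. For
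every triple, including those with repeated indices, this gives
\begin{equation*}
\E f_\theta(\zeta_i)f_\theta(\zeta_j)f_\theta(\zeta_l)
=\kappa(\theta^2r_{il},\theta^2r_{jl},\theta^2r_{ij}).
\end{equation*}
By Lemma~\ref{lem:ghs}, every such term is nonnegative. By the same lemma and
compactness, $\kappa$ has a positive minimum $\kappa_0$ over correlation
matrices with all entries at least $\eta/2$. Hence
\begin{equation}
\E S_n(f_\theta)^3\ge\kappa_0\delta^3/2,
\label{eq:third}
\end{equation}
and the right side does not depend on $\theta$ or $n$.

\medskip
\emph{Step 2: an upper bound in the limit.} Fix $\theta$. Pass to a further
subsequence along which $(S_n(f),S_n(f_\theta))$ converges in law to $(A,B)$.
Then $A$ is centered normal with variance at most one. By \eqref{eq:var} and
Fatou's lemma, $\E(A-B)^2\le\|f-f_\theta\|_2^2$.

Let $\tilde\bz$ be an independent copy of $\bz$. The vector
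$\theta\bz+\sqrt{1-\theta^2}\,\tilde\bz$ has the law of $\bz$, and
\begin{equation*}
S_n(f_\theta)=\E\Big\{\frac1{s_n}\sum_i
f\big(\theta\zeta_i+\sqrt{1-\theta^2}\,\tilde\zeta_i\big)\Bigm|\bz\Big\}.
\end{equation*}
Jensen's inequality gives $\E g\{S_n(f_\theta)\}\le\E g\{S_n(f)\}$ for every
convex Lipschitz $g$. Both sequences are bounded in $L^2$, so
$\E g(B)\le\E g(A)$. Letting $g$ increase to $y\mapsto y^4$ gives
$\E B^4\le\E A^4\le3$. Since $\E A^3=0$,
\begin{equation*}
\E B^3=\E\{(B-A)(A^2+AB+B^2)\}\le3\sqrt3\,\|f-f_\theta\|_2.
\end{equation*}
On the other hand, Lemma~\ref{lem:clt}(b) lets us pass to the limit in
\eqref{eq:third}, so $\E B^3\ge\kappa_0\delta^3/2$. These two bounds are
incompatible when $\theta$ is close to one. This proves \eqref{eq:spike}.

\medskip
\emph{Part (ii).} Sufficiency follows from Theorem~\ref{thm:main}(iii), since
$r_{ij}^2\le r_{ij}$. Conversely, suppose \eqref{eq:LPY} holds. If
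$s_n^2/n\to\infty$ along a subsequence, then $D_{n,1}\to0$ in probability
along it, contrary to Lemma~\ref{lem:lin}(c). So $s_n^2=O(n)$. By
Lemma~\ref{lem:lin}(a) and (b), $(s_n/\sqrt n)L_{n,1}$ converges in law to
$N(0,\Sigma_{11})$ and has a uniformly integrable square. Its variance is
$\Sigma_{11}+n^{-1}\sum_{i\ne j}K_t(r_{ij})$, so the last term tends to zero.
By \eqref{eq:Kt}, $K_t(r)\ge\phi(t)^2r$ for $r\ge0$. Hence
$\sum_{i\ne j}r_{ij}=o(n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:factor}}

\begin{proof}
By \eqref{eq:basic}, $k_n\to\infty$ implies $\mu_{k_n+1}=o(s_n)$. Since
$s_n=o(n)$, Lemma~\ref{lem:lin}(a) allows us to replace $\bD_n$ with $\bL_n$.
Write
\begin{equation*}
\bu^\top(\bL_n-\bB_n)=T_n+\bu^\top\mathbf N_n,
\end{equation*}
where $T_n$ is as in Lemma~\ref{lem:clt}(a) with $f=\bu^\top\bh$. Condition
first on $\bz$ and apply Lemma~\ref{lem:lin}(d). Then condition on
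$\mathcal G_n$ and apply Lemma~\ref{lem:clt}(a). We obtain
\begin{equation*}
\E\big[\exp\{\ii\bu^\top(\bL_n-\bB_n)\}\mid\mathcal G_n\big]
-\exp\big[-\tfrac12\{\Var T_n+\bu^\top\Cov(\mathbf N_n)\bu\}\big]\to0
\quad\text{in }L^1.
\end{equation*}
The variables $\bu^\top\bB_n$, $T_n$ and $\bu^\top\mathbf N_n$ are
uncorrelated and sum to $\bu^\top\bL_n$. Therefore
$\Var T_n+\bu^\top\Cov(\mathbf N_n)\bu=\bu^\top\{\bV_n-\Cov(\bB_n)\}\bu$,
which completes the proof.
\end{proof}

\end{document}
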